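# The robust information bottleneck beyond Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust information bottleneck of Pensia, Jog, and Loh selects a random feature by balancing prediction loss against the Fisher information of the feature with respect to the input. They solved the problem for jointly Gaussian data. We show that for every log-concave input distribution, every real-valued output, and every regularization level, the optimal excess cost under squared loss agrees up to a universal constant with the value of a convex problem: least squares with a total variation penalty. The constant does not depend on the input dimension, and no smoothness is required of the regression function. For $k$ outputs, the factor is $O(\sqrt k)$. The two values coincide on a class of models that includes all jointly Gaussian pairs and conjugate Poisson regression, and there we determine all optimal features. For weak regularization, we obtain sharp asymptotics without log-concavity and prove that near-optimal features must have asymptotically Gaussian errors. We also give versions of these results for the mutual information objective.

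## 1 Introduction

A useful representation of data should predict well and should react little to small changes in the input. The information bottleneck of Tishby et al. [1] formalizes a related tradeoff, between prediction and compression. Pensia, Jog, and Loh [2] adapted it to robustness by penalizing the Fisher information $\Phi(T|X)$ of a feature $T$, with the input $X$ as the parameter.

Their main theorem states that if the input and output are jointly Gaussian, then an optimal feature is a linear map of the input plus Gaussian noise. They compute the map when the input covariance is a multiple of the identity. For other distributions, they propose training Gaussian features with learned means and variances, without a guarantee of near-optimality. The same penalty appears in economics, where Hébert and Woodford [3] analyze binary choice and linear-quadratic-Gaussian problems.

Gaussian data also play a special role in the classical bottleneck, which they make explicitly solvable [4]. Linear encoders are already suboptimal for non-Gaussian stable laws [5], and the general finite problem is NP-hard [6]. For the Fisher penalty, Bayesian Cramér–Rao inequalities [7, 8, 9] give lower bounds for non-Gaussian inputs. We are not aware of matching upper bounds in general dimension, even up to constants.

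In this paper, we remove the Gaussian hypothesis. Let $m(x)=\mathbb E[Y|X=x]$. We compare the optimal excess cost $R(\beta)$ of the squared-loss bottleneck with
$$V(\beta)=\inf_u\Big\{\mathbb E|m(X)-u(X)|^2+2\sqrt\beta\;\mathbb E\|\nabla u(X)\|_*\Big\}.\tag{1}$$
This is a weighted version of the denoising problem of Rudin, Osher, and Fatemi [10], with the nuclear norm of the Jacobian as in [11]. It involves no random features. Our main result is that
$$V(\beta)\le R(\beta)\le C\sqrt k\;V(\beta)$$
for every log-concave $X$, every square-integrable $Y\in\mathbb R^k$, and every $\beta>0$, where $C$ is universal. We then show that $R=V$ on a class that strictly contains the jointly Gaussian models, and that $R$ and $V$ have the same leading term as $\beta\to0$ whenever $m$ has a square-integrable gradient.

The main result resembles the pair of inequalities of Cheeger and Buser, in Ledoux's dimension-free form [12]. One direction always holds, and the other needs curvature. The difficulty here is that the best noise level varies with the input over arbitrarily many scales, and all of them must be charged to a single total variation.

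Section 2 sets up the problem, and Section 3 treats log-concave inputs. Sections 4 and 5 give the exact and asymptotic solutions. Section 6 turns to the mutual information objective, and Section 7 discusses what remains open. Proofs are in the appendices.

**Notation:** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms. For $u:\mathbb R^d\to\mathbb R^k$, $\nabla u$ is the $k\times d$ Jacobian. The letter $Z$ denotes an independent standard Gaussian vector, and $C$ denotes a universal constant. Logarithms are natural, and $\epsilon=\sqrt\beta$ throughout.

## 2 Problem formulation

We assume that $X$ has a density $p_X$ which is positive and continuous on an open set $\mathcal X\subseteq\mathbb R^d$ and vanishes elsewhere. Until Section 6, $Y\in\mathbb R^k$ and $\mathbb E|Y|^2<\infty$.

### 2.1 Measuring robustness

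A feature $T$ is generated from $X$ by a Markov kernel, so that $Y\to X\to T$. Suppose the kernel has a density $\psi(t,x)^2$ with respect to a $\sigma$-finite measure $\lambda$, where $\psi\ge0$ and $\psi(t,\cdot)\in W^{1,2}_{\rm loc}(\mathcal X)$ for almost every $t$. The score and Fisher information are
$$S=\frac{2\nabla_x\psi(T,X)}{\psi(T,X)},\qquad \Phi(T|X=x)=\mathbb E\big[|S|^2\,\big|\,X=x\big],\qquad \Phi(T|X)=\mathbb E|S|^2 .$$
For other kernels, we set $\Phi(T|X)=\infty$. This agrees with the definition in [2] for smooth positive densities. Recall that $\nabla_x\psi=0$ almost everywhere on $\{\psi=0\}$.

**Lemma 1.** *Suppose $\Phi(T|X)<\infty$ and $a$ is bounded. Then $u(x)=\mathbb E[a(T)|X=x]$ belongs to $W^{1,1}_{\rm loc}$, and $\nabla u(X)=\mathbb E[a(T)S^\top|X]$. In particular, $\mathbb E[S|X]=0$.*

### 2.2 The objective and its convex relaxation

The MMSE formulation of [2] minimizes $\operatorname{mmse}(Y|T)+\beta\Phi(T|X)$. Subtracting the constant $\operatorname{mmse}(Y|X)$ leaves
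$$R(\beta)=\inf_{T,\,a}\Big\{\mathbb E|m(X)-a(T)|^2+\beta\,\Phi(T|X)\Big\},\tag{2}$$
where $a$ ranges over decoders. This subtraction only strengthens multiplicative guarantees.

In (1), $u$ ranges over $W^{1,1}_{\rm loc}(\mathcal X;\mathbb R^k)$. Bounded, locally Lipschitz functions give the same infimum. Indeed, $p_X$ is locally bounded, so we may mollify $u$ on a partition of unity and then project its values onto a large ball.

**Lemma 2.** *For every joint distribution as above and every $\beta>0$, we have $V(\beta)\le R(\beta)$.*

This is a Lagrangian form of the optimal-bias Cramér–Rao bound [8]. Both lemmas are proved in Appendix A.

## 3 Log-concave inputs

For $\kappa\ge0$, we call $X$ *$\kappa$-semi-log-concave* if $\mathcal X$ is convex and $-\log p_X(x)+\kappa|x|^2/2$ is convex on $\mathcal X$. The case $\kappa=0$ is log-concavity. Finite Gaussian mixtures with a common covariance, the running example of [2], satisfy the condition for some finite $\kappa$.

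**Theorem 1.** *Suppose $X$ is $\kappa$-semi-log-concave. For every square-integrable $Y\in\mathbb R^k$ and every $\beta>0$,*
$$V(\beta)\le R(\beta)\le C\big(\sqrt k\,V(\beta)+k\kappa\beta\big).$$
*If $\kappa=0$ and $Y$ is the one-hot encoding of a class determined by $X$, then $R(\beta)\le C\,V(\beta)$ for any number of classes.*

*The upper bounds hold even when $T$ is restricted to have $k$ conditionally independent components of the form*
$$\big(J,\;c_J(X)+h_JZ\big),\tag{3}$$
*where $J$ is a finitely valued random index whose law depends on $X$, the $c_j$ are real functions, and the $h_j$ are positive constants.*

Thus Gaussian noise remains nearly optimal, provided the feature chooses its noise level and reports it. We give the two main steps here and the details in Appendix B.

### 3.1 Regularity at all scales

Fix radii $r_j=4^jr_0$ and tolerances $h_j=4^{-j}h_0$ for $0\le j\le N$. The tolerance shrinks as the radius grows. We call Borel sets $G_1,\dots,G_N\subseteq\mathcal X$ *regular for* $u:\mathcal X\to\mathbb R$ if
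$$x,x'\in G_j,\quad |x-x'|\le r_j\quad\Longrightarrow\quad |u(x)-u(x')|\le 2h_j .\tag{4}$$

**Lemma 3.** *Suppose $X$ is $\kappa$-semi-log-concave and $\kappa r_N^2\le 1/2$. Every bounded, locally Lipschitz $u$ has regular sets satisfying*
$$\sum_{j=1}^N\frac{h_j}{r_j}\,\mathbb P(X\notin G_j)\le 22\,\mathbb E|\nabla u(X)| .$$

The bound depends on neither $N$ nor $d$. For Lebesgue measure, a related estimate is the weak-type inequality of Brezis, Seeger, Van Schaftingen, and Yung [13, Theorem 1.4, with exponent $-2$], which they prove by restricting to lines.

Our proof observes $X$ in increasing Gaussian noise, as in Eldan's stochastic localization [14], and assigns disjoint random sets of values of $u$ to the different scales. Ledoux [15] similarly uses truncation to sum estimates over scales. The passage from noise to worst-case perturbations follows the idea of randomized smoothing [16].

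### 3.2 Constructing the feature

The second step needs no assumption on the shape of $p_X$.

**Lemma 4.** *Suppose $h_0r_0=\sqrt\beta$, $|u|\le h_0$, and $G_1,\dots,G_N$ are regular for $u$. Then some feature $T=(J,T')$ of the form (3) satisfies, for almost every $x$,*
$$\mathbb E\big[(u(x)-T')^2\,\big|\,X=x\big]+\beta\,\Phi(T|X=x)\le 1100\Big(h_N^2+16\sum_{j=1}^Nh_j^2\,\mathbf 1\{x\notin G_j\}\Big).$$

The feature moves to smaller noise levels as long as successive approximations of $u$ agree, and it releases only the last one. Since $h_j^2=\sqrt\beta\,h_j/r_j$, Lemma 3 controls the mean of the sum on the right.

**Remark 1.** Some hypothesis on $p_X$ is necessary. Let $p_X(x)\propto\sqrt{|x|}+\delta$ on $(-1,1)$, with $0<\delta<1$, and let $Y=\operatorname{sign}X$. Then $V(\beta)\le4\sqrt\beta\,p_X(0)\to0$ as $\delta\to0$.

On the other hand, $\int1/p_X\le K$ for a constant $K$ independent of $\delta$. For a decoder with $|a|\le1$, Lemma 1 and Cauchy–Schwarz show that $\mathbb E[a(T)|X=x]$ has oscillation at most $\sqrt{K\Phi(T|X)}$. If this is at most $1$, the squared error is at least $1/8$. Hence $R(\beta)\ge\min\{\beta/K,1/8\}$ for every $\delta$.

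## 4 Exact solutions

We next identify models in which the relaxation loses nothing. Appendix C contains the proofs.

**Theorem 2.** *Suppose $\mathcal X=\mathbb R^d$, $p_X\in C^1$, and $\mathbb E|\nabla\log p_X(X)|^2<\infty$. Let $\nu$ be a measure on $\mathbb R^d$ such that $\Lambda(x)=\log\int e^{\langle t,x\rangle}\nu(dt)$ is finite everywhere and $\mathbb E\operatorname{tr}\nabla^2\Lambda(X)<\infty$. Suppose*
$$m=b+\sqrt\beta\,Q\,(\nabla\Lambda-\nabla\log p_X)\tag{5}$$
*for some $b\in\mathbb R^k$ and some matrix $Q$ with $\|Q\|_{\rm op}\le1$ and $|Qt|=|t|$ on the support of $\nu$. Then $R(\beta)=V(\beta)$, and the feature*
$$T^*\,|\,X=x\;\sim\;e^{\langle t,x\rangle-\Lambda(x)}\,\nu(dt)$$
*is optimal. Moreover, every optimal feature has a sufficient statistic with this conditional law.*

The proof uses the integration by parts behind the van Trees inequality [7], keeping track of the remainder.

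### 4.1 Gaussian inputs

Condition (5) holds for every Gaussian model and every $\beta$.

**Corollary 1.** *Let $X\sim\mathcal N(0,\Sigma_x)$ with $\Sigma_x\succ0$, and let $m(x)=Bx$. Then*
$$R(\beta)=V(\beta)=\min_{U\in\mathbb R^{k\times d}}\Big\{\mathbb E|BX-UX|^2+2\sqrt\beta\,\|U\|_*\Big\}.$$
*If $U$ is the minimizer, then $T=(U^\top U/\beta)^{1/4}X+Z$ is optimal, uniquely in the sense of Theorem 2.*

Theorem 2 therefore contains the MMSE optimality theorem of [2]; compare also the Gaussian solution in [3]. When $\Sigma_x=\sigma_x^2I$, the matrix $U$ is obtained by soft-thresholding the singular values of $B$, which recovers the formula in [2, Section 4.2.2].

### 4.2 Conjugate families

Theorem 2 also covers exponential families with the conjugate priors of [17].

**Corollary 2.** *Let $Y|X=x\sim e^{\langle y,x\rangle-\Lambda_0(x)}\nu_0(dy)$, with $\Lambda_0$ finite on $\mathbb R^d$ and $\mathbb E|Y|^2<\infty$. Let $p_X(x)\propto e^{\alpha(\langle\mu,x\rangle-\Lambda_0(x))}$ with $\alpha>0$, and put $n=\beta^{-1/2}-\alpha$. If $n$ is a positive integer, the sum of $n$ fresh, conditionally independent copies of $Y$ is an optimal feature. If the law of $Y$ given $X$ is infinitely divisible, its $n$th convolution power is optimal whenever $n>0$.*

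For example, suppose $Y|X\sim\operatorname{Poisson}(e^X)$ and $e^X$ has a gamma distribution with rate $\alpha$. Then $T|X\sim\operatorname{Poisson}(ne^X)$ is optimal for every $\beta<\alpha^{-2}$.

## 5 Weak regularization

Exactly optimal features may thus be discrete. As $\beta\to0$, however, Gaussian behavior is forced for any input density.

**Theorem 3.** *Suppose $m\in W^{1,1}_{\rm loc}$ and $\mathbb E\|\nabla m(X)\|_F^2<\infty$. Put $H=(\nabla m\nabla m^\top)^{1/2}$. As $\beta\to0$, both $R(\beta)$ and $V(\beta)$ equal*
$$2\sqrt\beta\;\mathbb E\|\nabla m(X)\|_*+o(\sqrt\beta).$$
*This value is attained by features $T|X=x\sim\mathcal N(m(x),\sqrt\beta\,\Gamma_\beta(x))$ for suitable covariance functions $\Gamma_\beta$. Conversely, if $T_\beta$ is within $o(\sqrt\beta)$ of optimal, then*
$$\Big(X,\;\beta^{-1/4}\big(\mathbb E[Y|T_\beta]-m(X)\big)\Big)\ \xrightarrow{\ d\ }\ \big(X,\;H(X)^{1/2}Z\big).$$

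Appendix D gives the proof. For $k=1$, these features belong to the variational family of [2, Section 5], which therefore loses nothing to first order.

## 6 Information bottleneck formulation

After adding the constant $I(X;Y)$, the other objective of [2] has optimal value
$$F(\gamma,\beta)=\inf_T\big\{I(X;Y|T)+\gamma I(X;T)+\beta\,\Phi(T|X)\big\}.$$
Terms with a zero coefficient are omitted, so $F(\gamma,0)$ is the value of the classical bottleneck. The results of this section are proved in Appendix E.

### 6.1 Classification

Let $Y\in\{1,\dots,k\}$ have conditional probability vector $\eta(x)$, and let $\delta=\operatorname{ess\,inf}_x\min_y\eta_y(x)$. Put $g=\sqrt{2\eta}$ coordinatewise, and let $V_g$ denote (1) with $g$ in place of $m$.

**Theorem 4.** *Let $\gamma\ge0$, $\beta>0$, and $\Delta=F(\gamma,0)+V_g(\beta)$.*

*(a) We always have $F(\gamma,\beta)\ge\Delta/3$.*

*(b) If $X$ is log-concave, then $F(\gamma,\beta)\le C\sqrt k\,\Delta\log(e+k/\Delta)$, read as $0$ when $\Delta=0$. If $\delta>0$, the logarithm may be replaced by $\log(e/\delta)$.*

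*(c) If $\delta>0$ and $\Phi(Y|X)<\infty$, then $F(0,\beta)=2\sqrt\beta\,\mathbb E\|\nabla g(X)\|_*+o(\sqrt\beta)$ as $\beta\to0$.*

For log-concave inputs, the costs of compression and robustness therefore add, up to the stated factor.

### 6.2 Jointly Gaussian variables with $\gamma=0$

For general covariances, [2] treats only small $\beta$. Combining its optimality theorem with Corollary 1 covers every $\beta$.

**Corollary 3.** *Let $(X,Y)$ be centered and jointly Gaussian with nonsingular covariance. Let $\Omega\succ0$ and $U$ minimize the convex function*
$$\tfrac12\,\mathbb E|\Omega Y-UX|^2-\log\det\Omega+\sqrt{2\beta}\,\|U\|_* .$$
*Then $T=\big(U^\top U/(2\beta)\big)^{1/4}X+Z$ attains $F(0,\beta)$.*

**Remark 2.** For scalar $Y$, the proof shows that a nontrivial optimal linear feature has direction $(\Sigma_x+\tau I)^{-1}\Sigma_{xy}$ for some $\tau>0$. The small-$\beta$ formula in Section 4.1.3 of the October 2019 version of [2] has direction $\Sigma_x^{-1}\Sigma_{xy}$. It therefore needs correction unless $\Sigma_{xy}$ is an eigenvector of $\Sigma_x$.

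## 7 Discussion

For log-concave inputs, optimizing over all random features under a Fisher penalty has the same value as a deterministic convex regression problem, up to a factor free of the input dimension. The Gaussian solution is one case in which the two values are equal.

We do not know whether the factor $\sqrt k$ is necessary. It is absent for noiseless classification and in Theorems 2 and 3. Our proof gives $C=10^6$ in Theorem 1, which we have not tried to optimize. For $\gamma>0$, we obtain only the approximation in Theorem 4, and exact non-Gaussian solutions remain open.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

For almost every $t$, the weak gradient of $\psi(t,\cdot)^2$ is $2\psi\nabla_x\psi$. On a compact subset of $\mathcal X$, the density $p_X$ is bounded below. Cauchy–Schwarz and $\Phi(T|X)<\infty$ therefore make $\psi\nabla_x\psi$ integrable in $(t,x)$ there. Testing against a smooth compactly supported function and applying Fubini's theorem gives
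$$\nabla u(x)=\int a(t)\,2\psi\,\nabla_x\psi^\top\,d\lambda=\mathbb E[a(T)S^\top|X=x].$$
Taking $a=1$ gives the last assertion. ∎

### A.2 Proof of Lemma 2

It suffices to consider $\Phi(T|X)<\infty$ and bounded $a$. Let $u(x)=\mathbb E[a(T)|X=x]$. Lemma 1 gives $\nabla u(X)=\mathbb E[(a(T)-u(X))S^\top|X]$. Since $\|vw^\top\|_*=|v||w|$,
$$2\epsilon\,\mathbb E\|\nabla u\|_*\le2\epsilon\,\mathbb E\big[|a-u||S|\big]\le\mathbb E|a-u|^2+\beta\,\Phi(T|X).$$
Add $\mathbb E|m-u|^2$ to both sides and use $\mathbb E|m-a|^2=\mathbb E|m-u|^2+\mathbb E|a-u|^2$. ∎

## B Proofs for Section 3

We use the following consequence of the Bakry–Ledoux isoperimetric inequality [18, 19] and the coarea formula. Let $\rho$ be a probability density on a convex open set, with $-\log\rho(x)-|x|^2/(2\sigma^2)$ convex. If $f$ is locally Lipschitz and $0$ is a median of $f$ under $\rho$, then
$$\mathbb E_\rho|f|\le\sigma\sqrt{\pi/2}\;\mathbb E_\rho|\nabla f| .\tag{6}$$

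### B.1 Proof of Lemma 3

Define
$$W_1=X+r_1Z_1,\qquad W_{j+1}=W_j+(r_{j+1}^2-r_j^2)^{1/2}Z_{j+1},\qquad \mathcal F_j=\sigma(W_j,\dots,W_N).$$
The increments after $W_j$ are independent of $(X,W_j)$. Hence the density of $X$ given $\mathcal F_j$ is proportional to $p_X(x)\exp(-|x-W_j|^2/(2r_j^2))$. Since $r_j^{-2}-\kappa\ge1/(2r_j^2)$, it satisfies (6) with $\sigma=\sqrt2\,r_j$.

Let $M_j=\mu_j(W_j)$ be the smallest median of $u(X)$ under this conditional law. Set
$$I_j=[M_j-h_j,\,M_j+h_j],\qquad A_j=I_j\setminus\bigcup_{l>j}I_l .$$
The sets $A_1,\dots,A_N$ are disjoint, and $A_j$ is determined by $\mathcal F_j$. The intervals removed from $I_j$ have total length at most $2\sum_{l>j}h_l\le2h_j/3$. Each half of $I_j$ therefore meets $A_j$ in length at least $h_j/3$.

Condition on $\mathcal F_j$, and define
$$f(x)=\int_{M_j}^{u(x)}\mathbf 1_{A_j}(s)\,ds .$$
This function has median $0$, and $|f(x)|\ge h_j/3$ whenever $u(x)\notin I_j$. It is a piecewise linear function of $u$, and $|\nabla f|=\mathbf 1_{A_j}(u)|\nabla u|$ almost everywhere. Applying (6) and then taking expectations gives
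$$\frac{h_j}{3}\,\mathbb P\big(u(X)\notin I_j\big)\le\sqrt\pi\,r_j\,\mathbb E\big[\mathbf 1_{A_j}(u(X))\,|\nabla u(X)|\big].$$
Because the $A_j$ are disjoint,
$$\sum_{j=1}^N\frac{h_j}{r_j}\,\mathbb P\big(|u(X)-\mu_j(W_j)|>h_j\big)\le3\sqrt\pi\;\mathbb E|\nabla u(X)| .\tag{7}$$

Now let
$$G_j=\Big\{x\in\mathcal X:\ \mathbb P\big(|u(x)-\mu_j(x+r_jZ)|>h_j\big)\le\tfrac14\Big\}.$$
Markov's inequality and (7) give the claimed bound, since $12\sqrt\pi<22$.

It remains to check (4). Take $x,x'\in G_j$ with $|x-x'|\le r_j$. The laws $\mathcal N(x,r_j^2I)$ and $\mathcal N(x',r_j^2I)$ have total variation distance at most $1/\sqrt{2\pi}<1/2$. Under the first law, the set $\{w:|u(x)-\mu_j(w)|\le h_j\}$ has probability at least $3/4$, and the corresponding set for $x'$ has probability greater than $1/4$. The two sets intersect, so $|u(x)-u(x')|\le2h_j$. ∎

### B.2 Proof of Lemma 4

**Local approximations.** For $j\ge1$, put
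$$d_j(x)=\operatorname{dist}(x,G_j),\qquad O_j=\{x\in\mathcal X:d_j(x)<r_j/4\},\qquad L_j=16h_j/r_j,$$
with $d_j=\infty$ if $G_j$ is empty. On $O_j$, define a local version of McShane's Lipschitz extension:
$$c_j(x)=\inf\big\{u(y)+L_j|x-y|:\ y\in G_j,\ |x-y|<r_j/2\big\}.$$

By (4), the values of $u$ at any two admissible points $y$ differ by at most $2h_j$. Some admissible $y_0$ has $|x-y_0|<r_j/4$ and gives a value below $u(y_0)+4h_j$. An admissible $y$ with $|x-y|\ge3r_j/8$ gives at least $u(y_0)-2h_j+6h_j$. The infimum may therefore be restricted to $|x-y|<3r_j/8$.

All such $y$ remain admissible at every $x'\in O_j$ with $|x-x'|<r_j/8$. It follows that $c_j$ is locally $L_j$-Lipschitz on $O_j$. Also,
$$u-2h_j\le c_j\le u\quad\text{on }G_j .\tag{8}$$
Both properties hold for $j=0$ if we set $G_0=O_0=\mathcal X$, $c_0=-h_0$, and $L_0=16h_0/r_0$.

**Choosing the scale.** For $1\le j\le N$, define on $O_{j-1}\cap O_j$
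$$\theta_j=\frac\pi2\Big(\min\Big\{1-\frac{8d_j}{r_j},\ 2-\frac{|c_j-c_{j-1}|}{8h_j}\Big\}\Big)_+\in[0,\pi/2],$$
and let $\theta_j=0$ on $O_{j-1}\setminus O_j$. Since $\theta_j$ vanishes where $d_j\ge r_j/8$, it is locally Lipschitz on $O_{j-1}$. It has the following properties:

1. $|\nabla\theta_j|\le17\pi/r_j$ almost everywhere, because $(L_j+L_{j-1})/(8h_j)=34/r_j$.
2. $\theta_j=\pi/2$ on $G_{j-1}\cap G_j$, because (8) gives $|c_j-c_{j-1}|\le8h_j$ there.
3. If $\theta_j>0$, then $|c_j-c_{j-1}|<16h_j$.

Set $P_0=1$, $\theta_{N+1}=0$, and
$$P_{j+1}=P_j\sin\theta_{j+1},\qquad \psi_j=P_j\cos\theta_{j+1}\qquad(0\le j\le N).$$
Inductively, the support of $P_j$ in $\mathcal X$ lies in $O_j$. Hence these products extend by zero to locally Lipschitz functions on $\mathcal X$. We have
$$\psi_j^2+P_{j+1}^2=P_j^2,\qquad |\nabla\psi_j|^2+|\nabla P_{j+1}|^2=|\nabla P_j|^2+P_j^2|\nabla\theta_{j+1}|^2.$$
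Summing over $j$ gives
$$\sum_{j=0}^N\psi_j^2=1,\qquad\sum_{j=0}^N|\nabla\psi_j|^2=\sum_{j=1}^NP_{j-1}^2|\nabla\theta_j|^2 .$$

Given $X=x$, choose $J=j$ with probability $\psi_j(x)^2$, and let $T'=c_J(x)+h_JZ$. The square root of the density of $T=(J,T')$ is locally Lipschitz in $x$. The score is $2\nabla\psi_J/\psi_J+Z\nabla c_J/h_J$, so
$$\Phi(T|X=x)=4\sum_{j=1}^NP_{j-1}^2|\nabla\theta_j|^2+\sum_{j=0}^N\psi_j^2\,\frac{|\nabla c_j|^2}{h_j^2}\quad\text{a.e.}\tag{9}$$

**Bounding the cost.** Let $n$ be the largest index with $x\in G_0\cap\dots\cap G_n$. For $1\le j\le n$, property 2 shows that $\theta_j$ attains its maximum at $x$. Thus $J\ge n$, and $\nabla\theta_j(x)=0$ for these $j$ wherever the gradient exists. By (9) and property 1,
$$\Phi(T|X=x)\le(34\pi)^2\sum_{j>n}r_j^{-2}+256\,r_n^{-2}\le1020\,r_n^{-2}.$$
Since $\beta/r_n^2=h_n^2$, the Fisher term costs at most $1020h_n^2$.

By (8) and property 3,
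$$|c_J(x)-u(x)|\le2h_n+16\sum_{j>n}h_j\le8h_n.$$
The squared error is therefore at most $65h_n^2$, and the total cost is at most $1100h_n^2$. Finally, either $n=N$, or $x\notin G_{n+1}$ and $h_n^2=16h_{n+1}^2$. ∎

### B.3 Proof of Theorem 1

The lower bound is Lemma 2. For the upper bound, first suppose $\kappa>0$, and let $u=(u_1,\dots,u_k)$ be bounded and locally Lipschitz. Take $r_N=(2\kappa)^{-1/2}$ and $h_j=\epsilon/r_j$, so that $h_N^2=2\kappa\beta$. Choose $N$ large enough that $h_0\ge\sup|u|$.

Lemmas 3 and 4 give a feature for $u_i$ whose total cost is at most
$$1100\big(2\kappa\beta+352\,\epsilon\,\mathbb E|\nabla u_i|\big).$$
Generate these $k$ features independently given $X$. Their squared errors add, as do their Fisher informations. Using $|m-a|^2\le2|m-u|^2+2|u-a|^2$, we obtain
$$R(\beta)\le2\,\mathbb E|m-u|^2+774400\,\epsilon\sum_{i=1}^k\mathbb E|\nabla u_i|+4400\,k\kappa\beta .\tag{10}$$
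A log-concave density satisfies the hypothesis for every $\kappa>0$, so (10) extends to $\kappa=0$. The first claim follows from $\sum_i|\nabla u_i|\le\sqrt k\,\|\nabla u\|_F\le\sqrt k\,\|\nabla u\|_*$.

For one-hot labels, let $\bar u$ be the Euclidean projection of $u$ onto the probability simplex, and put $\tilde u_i=(2\bar u_i-1)_+$. The map $u\mapsto\tilde u$ is $2$-Lipschitz and fixes the vertices, so $|m-\tilde u|\le2|m-u|$. At most one coordinate of $\tilde u$ is nonzero at any point. Hence $\sum_i|\nabla\tilde u_i|\le2\|\nabla u\|_*$ almost everywhere. Apply (10) to $\tilde u$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 2

Put $w=-\epsilon Q\nabla\log p_X$ and $v=2\,\mathbb E\langle m,w\rangle-\mathbb E|w|^2$. If $u$ has finite objective in (1), then $up_X\in W^{1,1}(\mathbb R^d)$, so its derivative integrates to zero. This gives
$$\epsilon\,\mathbb E\operatorname{tr}(Q^\top\nabla u)=\mathbb E\langle u,w\rangle .\tag{11}$$
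Since $\|Q\|_{\rm op}\le1$, the objective of $u$ is at least
$$\mathbb E|m-u|^2+2\,\mathbb E\langle u,w\rangle=\mathbb E|m-w-u|^2+v.$$
Thus $V(\beta)\ge v$.

Now let $\Phi(T|X)<\infty$. Lemma 1 and (11) give $\epsilon\,\mathbb E\langle a,QS\rangle=\mathbb E\langle a,w\rangle$ for bounded decoders $a$, and hence for square-integrable ones. Expanding the square and using $\mathbb E[S|X]=0$, we find
$$\mathbb E|m-a|^2+\beta\,\Phi(T|X)-v=\mathbb E|m-w-a+\epsilon QS|^2+\beta\,\mathbb E\big(|S|^2-|QS|^2\big).\tag{12}$$

Let $\mathcal L=\ker(I-Q^\top Q)$. This is exactly the set on which $Q$ preserves length. It contains the support of $\nu$, and therefore every $\nabla\Lambda(x)$.

The feature $T^*$ has score $S=T^*-\nabla\Lambda(X)\in\mathcal L$ and Fisher information $\mathbb E\operatorname{tr}\nabla^2\Lambda<\infty$. By (5), the decoder $a(t)=b+\epsilon Qt$ satisfies $a(T^*)=m-w+\epsilon QS$. Both terms on the right of (12) vanish, so $R(\beta)\le v\le V(\beta)$. Lemma 2 gives equality.

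Let $T$ be any optimal feature, with its optimal decoder $a$. Both terms in (12) must vanish, so $S\in\mathcal L$ and $\epsilon Q(\nabla\Lambda(X)+S)=a(T)-b$. Therefore
$$S=\vartheta(T)-\nabla\Lambda(X),\qquad\text{where }\vartheta=Q^\top(a-b)/\epsilon.$$
For almost every $t$, this says that $2\nabla_x\psi=(\vartheta(t)-\nabla\Lambda)\psi$ almost everywhere, including on $\{\psi=0\}$. Hence $\psi(t,x)^2=c(t)e^{\langle\vartheta(t),x\rangle-\Lambda(x)}$ for some $c\ge0$, and $\vartheta(T)$ is sufficient. The image of $c\,d\lambda$ under $\vartheta$ has Laplace transform $e^\Lambda$, so it equals $\nu$. ∎

### C.2 Proof of Corollary 1

The objective is strictly convex and coercive in $U$. Its optimality condition is $(B-U)\Sigma_x=\epsilon Q$, where $\|Q\|_{\rm op}\le1$ and $\operatorname{tr}(Q^\top U)=\|U\|_*$. These conditions force $Q$ to map each right singular vector of $U$ with nonzero singular value to the corresponding left singular vector.

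Put $M=(U^\top U)^{1/2}/\epsilon$. Then $Q$ preserves length on the range of $M$, and $U=\epsilon QM$. Consequently $B=\epsilon Q(M+\Sigma_x^{-1})$, which is (5) with $\nu=\mathcal N(0,M)$ and $b=0$. The optimal feature $T^*\sim\mathcal N(MX,M)$ is equivalent to $M^{1/2}X+Z$. Finally, $Ux=m(x)-w(x)$ has objective $v$ in (1), by the computation following (11). ∎

### C.3 Proof of Corollary 2

Here $m=\nabla\Lambda_0$, $\nabla^2\Lambda_0(x)=\operatorname{Cov}(Y|X=x)$, and $-\nabla\log p_X=\alpha(m-\mu)$. The integrability conditions of Theorem 2 thus follow from $\mathbb E|Y|^2<\infty$. Since $\epsilon(n+\alpha)=1$, equation (5) holds with $Q=I$, $\Lambda=n\Lambda_0$, and $b=\epsilon\alpha\mu$. The corresponding measure $\nu$ is the $n$th convolution power of $\nu_0$. ∎

## D Proofs for Section 5

**Lemma 5.** *Let $m$ and $H$ be as in Theorem 3, and let $\epsilon_n\to0$. For features $T_n$ with scores $S_n$ and decoders $a_n$, suppose that*
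$$\xi_n=\big(a_n(T_n)-m(X)\big)/\sqrt{\epsilon_n},\qquad\zeta_n=\sqrt{\epsilon_n}\,S_n$$
*are bounded in $L^2$. Then every subsequential limit in law $(X,\xi,\zeta)$ satisfies*
$$\mathbb E|\xi|^2+\mathbb E|\zeta|^2\ge2\,\mathbb E\operatorname{tr}H(X).$$
*If equality holds, then $\xi|X\sim\mathcal N(0,H(X))$.*

*Proof.* Take $\phi\in C_c^\infty(\mathcal X)$, and let $f\in C^1(\mathbb R^k)$ be bounded with bounded gradient. For almost every $t$, the function
$$x\mapsto\phi(x)\,f\Big(\frac{a_n(t)-m(x)}{\sqrt{\epsilon_n}}\Big)\,\psi_n(t,x)^2$$
is compactly supported and belongs to $W^{1,1}$. Integrate its gradient over $(t,x)$ and multiply by $\sqrt{\epsilon_n}$ to obtain
$$\mathbb E\Big[\frac{\phi(X)}{p_X(X)}\Big(f(\xi_n)\zeta_n-\nabla m(X)^\top\nabla f(\xi_n)\Big)\Big]=O(\sqrt{\epsilon_n}).$$
The first term passes to the limit by uniform integrability. For the second, approximate $\nabla m$ in $L^1(p_X)$ by bounded continuous functions; the error is uniform in $n$. Since $\phi$ is arbitrary,
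$$\mathbb E[f(\xi)\zeta\,|\,X]=\nabla m(X)^\top\,\mathbb E[\nabla f(\xi)\,|\,X].\tag{13}$$

Truncation and dominated convergence extend (13) to linear $f$, so $\mathbb E[\xi\zeta^\top|X]=\nabla m(X)$. Let $Q=H^+\nabla m$, where $H^+$ is the pseudoinverse. Then $\|Q\|_{\rm op}\le1$ and $Q\nabla m^\top=H$. It follows that
$$\mathbb E|\xi|^2+\mathbb E|\zeta|^2-2\,\mathbb E\operatorname{tr}H=\mathbb E|\xi-Q\zeta|^2+\mathbb E\big(|\zeta|^2-|Q\zeta|^2\big)\ge0 .$$

In the case of equality, $\xi=Q\zeta$, and (13) becomes Stein's identity $\mathbb E[f(\xi)\xi|X]=H\,\mathbb E[\nabla f(\xi)|X]$. Apply it to $f(\xi)=e^{i\langle\omega,\xi\rangle}$ for rational $\omega$, and extend by continuity. The conditional characteristic function $\chi$ then satisfies $\nabla\chi(\omega)=-H\omega\,\chi(\omega)$. Hence $\chi(\omega)=e^{-\omega^\top H\omega/2}$. ∎

**Proof of Theorem 3.** Let $\Gamma(x)$ be smooth and positive definite, with $\Gamma$, $\Gamma^{-1}$, and $\nabla\Gamma$ bounded. The feature $T\sim\mathcal N(m(X),\epsilon\Gamma(X))$ satisfies
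$$\Phi(T|X=x)=\epsilon^{-1}\operatorname{tr}(\Gamma^{-1}H^2)+\tfrac12\sum_{i=1}^d\operatorname{tr}\big((\Gamma^{-1}\partial_i\Gamma)^2\big).$$
With the identity decoder, its cost is
$$\epsilon\,\mathbb E\operatorname{tr}(\Gamma+\Gamma^{-1}H^2)+O(\epsilon^2).\tag{14}$$

For $0<\tau<1$, clip the eigenvalues of $H$ to $[\tau,1/\tau]$. The resulting matrix $\Gamma_0$ satisfies
$$\operatorname{tr}(\Gamma_0+\Gamma_0^{-1}H^2)\le2\operatorname{tr}H+2k\tau+\tau\operatorname{tr}H^2.$$
Extend $\Gamma_0$ by $I$ outside $\mathcal X$ and mollify it. By dominated convergence, the coefficient of $\epsilon$ in (14) can be made arbitrarily close to $2\,\mathbb E\operatorname{tr}H=2\,\mathbb E\|\nabla m\|_*$. Letting $\Gamma$ vary slowly enough with $\beta$ proves the upper bound for $R$, and hence for $V$.

For the lower bound, choose $u_\beta$ within $o(\epsilon)$ of optimal in (1). Since $V(\beta)=O(\epsilon)$, we have $u_\beta\to m$ in $L^1_{\rm loc}$. The formula
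$$\mathbb E\|\nabla u\|_*=\sup\Big\{\int\langle u,\operatorname{div}z\rangle\,dx:\ z\in C_c^\infty(\mathcal X;\mathbb R^{k\times d}),\ \|z(x)\|_{\rm op}\le p_X(x)\Big\}$$
shows that the penalty is lower semicontinuous under this convergence. Thus $\liminf V(\beta)/\epsilon\ge2\,\mathbb E\|\nabla m\|_*$, and Lemma 2 gives the same bound for $R$.

For the converse, apply Lemma 5 with the decoders $\mathbb E[Y|T_\beta]$. The cost divided by $\epsilon_n$ is $\mathbb E|\xi_n|^2+\mathbb E|\zeta_n|^2$, which tends to $2\,\mathbb E\operatorname{tr}H$. The triples $(X,\xi_n,\zeta_n)$ are therefore tight, and Fatou's lemma puts every limit in the equality case. ∎

## E Proofs for Section 6

For probability vectors $\eta$ and $q$, we use the inequalities [20, Lemma 5]
$$|\sqrt\eta-\sqrt q|^2\le D(\eta\|q)\le\Big(2+\log\max_y\frac{\eta_y}{q_y}\Big)\,|\sqrt\eta-\sqrt q|^2 .\tag{15}$$
We also use $I(X;Y|T)=\min_q\mathbb E\,D(\eta(X)\|q(T))$, where the minimum is attained by the posterior of $Y$ given $T$.

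### E.1 Proof of Theorem 4

**(a)** The first inequality in (15) and Lemma 2, applied to $g$, give $F(\gamma,\beta)\ge V_g(\beta)/2$. Also $F(\gamma,\beta)\ge F(\gamma,0)$. Hence $3F(\gamma,\beta)\ge\Delta$.

**(b)** Fix $\Delta'>\Delta$. Theorem 1 provides a feature $T_1$ with
$$\operatorname{mmse}(g(X)|T_1)+\beta\,\Phi(T_1|X)\le C\sqrt k\,\Delta'.$$
Choose $T_2$ with $I(X;Y|T_2)+\gamma I(X;T_2)<\Delta'$. We may take $T_2$ finitely valued, since a fine enough quantization changes $I(Y;T_2)$ arbitrarily little and does not increase $I(X;T_2)$.

Given $T_1$, draw a fresh sample $X'$ from the posterior of $X$. Generate $T$ by applying the kernel of $T_2$ to $X'$. Then $X\to T_1\to X'\to T$, and $(X',T)$ has the law of $(X,T_2)$. Data processing gives
$$I(X;T)\le I(X;T_2),\qquad\Phi(T|X)\le\Phi(T_1|X).$$
To verify the second inequality in our setting, put $a_t(T_1)=\mathbb P(T=t|T_1)$. Lemma 1 and Cauchy–Schwarz give
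$$|\nabla_xp(t|x)|^2\le p(t|x)\,\mathbb E\big[a_t(T_1)|S_1|^2\,\big|\,X=x\big].$$
Thus $\sqrt{p(t|\cdot)}\in W^{1,2}_{\rm loc}$, and summing over $t$ proves the inequality.

Let $q_2(t)$ be the posterior of $Y$ given $T_2=t$. We have
$$\mathbb E|g(X)-g(X')|^2=2\operatorname{mmse}(g(X)|T_1),\qquad\mathbb E\big|\sqrt{\eta(X')}-\sqrt{q_2(T)}\big|^2\le\Delta'.$$
The triangle inequality gives
$$\mathbb E\big|\sqrt{\eta(X)}-\sqrt{q_2(T)}\big|^2\le C\sqrt k\,\Delta'.\tag{16}$$
If $\delta>0$, then $q_2\ge\delta$ coordinatewise. So (15) and (16) yield $I(X;Y|T)\le C\sqrt k\,\Delta'\log(e/\delta)$.

For the general bound, we may assume $\Delta<\Delta'<1$, because a constant feature costs at most $\log k$. Use $q=(1-\Delta')q_2+\Delta'/k$. Then $q\ge\Delta'/k$ and $|\sqrt q-\sqrt{q_2}|^2\le\|q-q_2\|_1\le2\Delta'$. Now (15) and (16) yield $I(X;Y|T)\le C\sqrt k\,\Delta'\log(e+k/\Delta')$.

In both cases, add the two penalty terms and let $\Delta'\downarrow\Delta$.

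**(c)** The hypothesis gives $\mathbb E\|\nabla g\|_F^2=\Phi(Y|X)/2<\infty$. By Taylor's theorem, uniformly over $\eta\ge\delta$,
$$D(\eta\|q)=(1+o(1))\,\big|\sqrt{2\eta}-\sqrt{2q}\big|^2\qquad\text{as }|q-\eta|\to0.\tag{17}$$

For the upper bound, take $T\sim\mathcal N(g(X),\epsilon\Gamma(X))$ with $\Gamma$ fixed as in (14). If $T$ lies within $\epsilon^{1/4}$ of the set of vectors $\sqrt{2\eta}$ with $\eta\ge\delta$, decode by $q_y=T_y^2/|T|^2$. Otherwise, use the uniform distribution.

For small $\epsilon$, the loss $D(\eta(X)\|q(T))$ is uniformly bounded. Outside an event of probability $o(\epsilon)$, we have $|T-g(X)|\le\epsilon^{1/4}$. In that case $\sqrt{2q}$ is the radial projection of $T$ onto the sphere of radius $\sqrt2$, so $|\sqrt{2q}-g|\le(1+o(1))|T-g|$. By (17), the cost is at most (14), with $g$ in place of $m$, plus $o(\epsilon)$. Optimize over $\Gamma$ as before.

For the lower bound, take features within $o(\epsilon_n)$ of optimal, with posteriors $q_n$. Apply Lemma 5 to $g$ with $a_n=\sqrt{2q_n}$. The required $L^2$ bounds follow from (15) and the upper bound just proved. For each fixed $K$, (17) shows that the cost divided by $\epsilon_n$ is at least
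$$(1-o(1))\,\mathbb E\big[|\xi_n|^2\mathbf 1\{|\xi_n|<K\}\big]+\mathbb E|\zeta_n|^2.$$
Pass to a convergent subsequence, apply Fatou's lemma, and let $K\to\infty$. The lower limit is at least $\mathbb E|\xi|^2+\mathbb E|\zeta|^2\ge2\,\mathbb E\|\nabla g\|_*$. ∎

### E.2 Proof of Corollary 3

By [2, Section 4.1.1], the infimum defining $F(0,\beta)$ for nondegenerate jointly Gaussian data is unchanged when restricted to features $T=AX+Z$. For these features, $I(X;Y|T)$ differs by a constant from
$$\tfrac12\log\det\operatorname{Cov}(Y|T)=\min_{\Omega\succ0}\Big\{\tfrac12\operatorname{mmse}(\Omega Y|T)-\log\det\Omega\Big\}-\tfrac k2 .$$
Exchange the minimizations over $A$ and $\Omega$, and apply Corollary 1 to $\Omega Y$ with parameter $2\beta$. This gives the stated program and feature. The program attains its minimum because the covariance of $(X,Y)$ is nonsingular.

For Remark 2, note that any optimal linear feature also solves the MMSE problem for its minimizing $\Omega$. By the uniqueness in Corollary 1, its direction is that of the corresponding $U^\top$. When $k=1$ and $U\ne0$, the optimality condition reads $\big(\Sigma_x+\sqrt{2\beta}\,I/|U|\big)U^\top=\Omega\,\Sigma_{xy}$. ∎
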